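# The Inverse Problem for the Dual Gap Function of Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

The dual gap function of a strongly monotone variational inequality is convex, vanishes at the solution and satisfies a quadratic error bound. We prove the converse. Every lower semicontinuous convex function $g$ on $\mathbb R^n$ with $g(\bar x)=0$ and $g(x)\ge\mu\|x-\bar x\|^2$ is exactly the dual gap function of a maximal monotone, $\mu$-strongly monotone, possibly multivalued operator. If also $g(x)\le\Lambda\|x-\bar x\|^2$ on $\mathbb R^n$, the operator can be chosen single-valued and Lipschitz, and we find the best modulus and Lipschitz constant that $\mu$ and $\Lambda$ guarantee. We deduce a characterization of the dual gap functions of Lipschitz strongly monotone problems on a compact convex set with an interior solution. Gradient maps do not suffice for the converse, even in the plane.

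*Keywords:* Variational inequalities, dual gap function, error bounds, strongly monotone maps, Fitzpatrick function.

*2020 Mathematics Subject Classification:* 90C33, 47H05, 90C25.

## 1. Introduction and Motivation

Let $C\subset\mathbb R^n$ be non-empty, closed and convex, and let $f\colon C\to\mathbb R^n$ be continuous. A point $\bar x\in C$ solves the variational inequality $VI(f,C)$ if

$$\langle f(\bar x),x-\bar x\rangle\ge0,\quad\forall x\in C.$$

The map $f$ is *$\mu$-strongly monotone*, with modulus $\mu>0$, if $\langle f(y)-f(x),y-x\rangle\ge\mu\|y-x\|^2$ on $C$. The *dual gap function*

$$g_D(x)=\sup_{y\in C}\langle f(y),x-y\rangle$$

goes back to Zukhovitskii, Polyak and Primak [14]; see also Marcotte and Zhu [10] and Zhang, Wan and Xiu [13]. It turns a monotone variational inequality into a convex minimization problem.

For strongly monotone $f$ and compact $C$, Aussel, Dutta and Xu [1] bounded the distance to the solution in terms of $g_D$. The sharp form of such a bound is

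$$g_D(x)\ge\frac\mu4\|x-\bar x\|^2,\quad\forall x\in C;\tag{1}$$

see for instance Díaz Millán [5, Theorem 5.4]. An upper estimate for Lipschitz maps is given by Harks [8, Lemma 4].

These results derive properties of $g_D$ from properties of $f$. Since $g_D$ can rarely be computed, it is hard to tell whether other properties have been overlooked. We therefore ask the inverse question. *Which functions are dual gap functions of strongly monotone problems? Does strong monotonicity impose anything beyond an error bound?*

It is convenient to allow multivalued operators. For $T\colon\mathbb R^n\rightrightarrows\mathbb R^n$, the dual gap function of the problem $0\in T(x)$ is

$$g_T(x)=\sup\{\langle v,x-y\rangle: y\in\mathbb R^n,\ v\in T(y)\}.$$

If $f$ is continuous and monotone and $N_C$ is the normal cone, then $T=f+N_C$ is maximal monotone. In this case $g_T$ equals $g_D$ on $C$ and $+\infty$ elsewhere.

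We show that a function is of the form $g_T$, with $T$ maximal monotone and strongly monotone, if and only if it is convex and lower semicontinuous, vanishes at a point, and grows at least quadratically from that point. For Lipschitz strongly monotone maps on $\mathbb R^n$, the only further condition is a quadratic upper bound. The constants in the converse are optimal and do not depend on $n$. The two explicit computations in [1, Example 3.6] turn out to be the two extreme cases of the relation between growth and modulus.

The function $g_T$ is the section $F_T(\cdot,0)$ of the Fitzpatrick function [7], a link developed by Borwein and Dutta [3]. The closest result known to us is that of Martínez-Legaz and Svaiter [11]. In reflexive spaces, they characterize the Fitzpatrick functions of maximal monotone operators as the minimal convex functions above the duality product. That theorem concerns both variables together, and does not say which single sections are compatible with strong monotonicity.

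We borrow two ideas. The first is Edelen's integration along rays [6], which produces a potential from a dissipation function. It settles the merely monotone case but does not give strong monotonicity. The second is the preservation of a quadratic cone by a linearized flow, a standard tool for invariant manifolds; see Mallet-Paret and Sell [9]. Our main work is to find a flow for which the required cone condition follows from the error bound.

Section 2 collects the necessary conditions, reduces the problem to a scalar identity, and treats gradient maps. Section 3 contains the construction, its optimality, and the case of a compact feasible set with an interior solution. Section 4 shows by an example that a boundary solution imposes further restrictions when the map is Lipschitz.

## 2. The conjugate of the dual gap function

We use standard facts on monotone operators, for which see [2]. Minty's theorem [12] states that $T+\mu I$ is onto whenever $T$ is maximal monotone and $\mu>0$. A map $B\colon\mathbb R^n\to\mathbb R^n$ is *$\mu$-cocoercive* if

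$$\langle Bv-Bv',v-v'\rangle\ge\mu\|Bv-Bv'\|^2,\quad\forall v,v'.$$

An operator $T$ is maximal monotone and $\mu$-strongly monotone if and only if $T=B^{-1}$ for such a map $B$.

The necessary conditions are known, and we include their short proof. The lower bound is obtained by the resolvent argument behind Carlier's inequality [4].

**Proposition 2.1.** *Let $T$ be maximal monotone and $\mu$-strongly monotone, with zero $\bar x$. Then $g_T$ is convex and lower semicontinuous, $g_T(\bar x)=0$, and $g_T(x)\ge\frac\mu4\|x-\bar x\|^2$. If $T=f+N_C$, where $f$ is $L$-Lipschitz and $\bar x\in\operatorname{int}C$, then also $g_T(x)\le\frac{L^2}{4\mu}\|x-\bar x\|^2$ on $C$.*

**Proof.** We may take $\bar x=0$. The function $g_T$ is a supremum of affine functions, and $g_T(0)=0$ by monotonicity.

Given $x$, Minty's theorem provides $y$ with $\mu(x-y)\in T(y)$, so $g_T(x)\ge\mu\|x-y\|^2$. Strong monotonicity gives $\langle x-y,y\rangle\ge\|y\|^2$. Hence $\|y\|\le\|x-y\|$ and $\|x\|\le2\|x-y\|$, which proves the lower bound.

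In the last assertion $f(0)=0$. Therefore, for $y\in C$,

$$\langle f(y),x-y\rangle\le L\|y\|\|x\|-\mu\|y\|^2\le\frac{L^2}{4\mu}\|x\|^2.\qquad\square$$

**Lemma 2.2.** *Let $g$ be convex and lower semicontinuous with $g\ge0=g(0)$, and let $q=g^*$ be its Fenchel conjugate. Let $B$ be $\mu$-cocoercive and $T=B^{-1}$.*

*(i) If*

$$\langle Bv,v\rangle=q(v),\quad\forall v\in\mathbb R^n,\tag{2}$$

*then $g_T=g$. Moreover $B0=0$, $\mu\|Bv\|^2\le q(v)$, and $B$ takes its values in $\overline{\operatorname{dom}g}$.*

*(ii) If $g_T=g$, then $\langle Bv,v\rangle\ge q(v)$ for all $v$. Equality holds at $v=\nabla g(x)$ whenever $g$ is differentiable at $x$.*

**Proof.** By definition, $g_T$ is the conjugate of $v\mapsto\langle Bv,v\rangle$. This gives the first assertion of each part.

Assume (2). Since $q\ge0$, we have $\langle B(tv),v\rangle\ge0$ for all $v$ and $t>0$. Letting $t\downarrow0$ gives $B0=0$, and cocoercivity then gives $\mu\|Bv\|^2\le q(v)$.

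Suppose that $\operatorname{dom}g\subset\{x:\langle e,x\rangle\le\gamma\}$. For $t>0$ we have $q(te)\le t\gamma$, so $\|B(te)\|\le\sqrt{t\gamma/\mu}$. Monotonicity between $te$ and $v$ yields

$$t\langle Bv,e\rangle\le q(te)+q(v)-\langle B(te),v\rangle\le t\gamma+q(v)+\|v\|\sqrt{t\gamma/\mu}.$$

Dividing by $t\to\infty$ gives $\langle Bv,e\rangle\le\gamma$. This proves (i).

For (ii), choose $v_k$ with $\langle v_k,x-Bv_k\rangle=g(x)-\varepsilon_k$ and $\varepsilon_k\to0$. Each $v_k$ is an $\varepsilon_k$-subgradient of $g$ at $x$, so $v_k\to v=\nabla g(x)$. By continuity, $\langle Bv,v\rangle=\langle v,x\rangle-g(x)=q(v)$. $\square$

Our task is thus to solve (2) with a cocoercive map. If monotonicity alone is required, Edelen's formula [6] is enough.

**Proposition 2.3.** *Let $g$ be convex and lower semicontinuous with $g\ge0=g(\bar x)$. Then $g=g_{\partial\psi}$ for a proper lower semicontinuous convex function $\psi$ that is minimized at $\bar x$.*

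**Proof.** Take $\bar x=0$ and $q=g^*$, so that $q\ge0=q(0)$. Put

$$\varphi(v)=\int_0^1q(tv)\,\frac{dt}t,\qquad\psi=\varphi^*.$$

The function $\varphi$ is convex, lower semicontinuous by Fatou's lemma, and satisfies $0\le\varphi\le q$. In particular $0\in\partial\varphi(0)$, so $0$ minimizes $\psi$.

If $y\in\partial\varphi(v)$ and $0<s<1$, then

$$\langle y,v\rangle\ge\frac{\varphi(v)-\varphi(sv)}{1-s}=\frac1{1-s}\int_s^1q(tv)\,\frac{dt}t.$$

Letting $s\uparrow1$ gives $\langle y,v\rangle\ge q(v)$. Hence $g_{\partial\psi}\le q^*=g$.

Now let $v\in\operatorname{ri}\operatorname{dom}q$. Since $\operatorname{dom}q\subset\operatorname{dom}\varphi\subset\overline{\operatorname{dom}q}$, there exists $y\in\partial\varphi(v)$. The function $s\mapsto\varphi(sv)$ has derivative $q(v)$ at $s=1$, so $\langle y,v\rangle=q(v)$. The supremum defining $q^*$ can be restricted to $\operatorname{ri}\operatorname{dom}q$, and therefore $g_{\partial\psi}\ge g$. $\square$

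Thus every solvable maximal monotone problem shares its dual gap function with a convex program. The corresponding statement for strong monotonicity will be seen to fail, because of the following example.

**Example 2.4.** On $\mathbb R^2$ let $q(v)=\frac18(\|v\|^2+\|v\|_\infty^2)$ and $g=q^*$. Then $\|x\|^2\le g(x)\le2\|x\|^2$. Since $q$ is finite and strongly convex, $g$ is differentiable and $\nabla g$ is onto.

Suppose that $g=g_{\partial\psi}$ with $\psi$ lower semicontinuous and strongly convex. Then $\psi^*$ is differentiable, and Lemma 2.2(ii) gives $\langle\nabla\psi^*(v),v\rangle=q(v)$ for all $v$. Integrating along rays, we find $\psi^*=\psi^*(0)+q/2$. This is impossible, because $q$ is not differentiable at $(1,1)$. $\square$

## 3. Converse error bounds

Example 2.4 shows that we must look for solutions of (2) that are not gradients. We start from $Bv=v/4$, which solves (2) for $\|v\|^2/4$. We then deform this function slowly towards $q$, and move the graph of $B$ by a flow that preserves (2).

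For $0\le\lambda\le\frac14$, the relevant quadratic form on $\mathbb R^n\times\mathbb R^n$ is

$$Q_\lambda(\xi,\eta)=\langle\xi,\eta\rangle-\|\eta+\lambda\xi\|^2=(1-4\lambda)\langle\xi,\eta\rangle-\|\eta-\lambda\xi\|^2.\tag{3}$$

It is concave in $\eta$, and $Q_\lambda(\xi,\eta)\ge0$ implies $\|\eta\|\le\|\xi\|$.

**Lemma 3.1.** *Let $0\le\lambda<\frac14$ and $0<\sigma<1$. Let $q$ be convex on $\mathbb R^n$ and $C^\infty$ away from the origin, with $\lambda\|v\|^2\le q(v)\le\frac14\|v\|^2$. Put $h(v)=(1-\sigma)q(v)+\frac\sigma4\|v\|^2$. Then there is a map $B\colon\mathbb R^n\to\mathbb R^n$ with $B0=0$ such that, for all $v,v'$,*

$$\langle Bv,v\rangle=h(v),\qquad Q_\lambda(v-v',Bv-Bv')\ge0.$$

*If $\lambda=0$, the map also satisfies $\langle\nabla h(v)-Bv,Bv\rangle\ge0$.*

**Proof.** *Step 1: the flow.* Set

$$c=\sigma\left(\tfrac14-\lambda\right),\qquad\theta=\tfrac12\sigma c^2,\qquad t_1=\frac{1-\sigma}\theta,$$

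$$r(v)=\tfrac14\|v\|^2-q(v),\qquad h_t(v)=\tfrac14\|v\|^2-\theta t\,r(v)\quad(0\le t\le t_1).$$

Then $h_{t_1}=h$. Each $h_t$ is a convex combination of $q$ and $\frac14\|v\|^2$, with weight at least $\sigma$ on the latter. Hence, for $v\ne0$,

$$(\lambda+c)\|v\|^2\le h_t(v)\le\tfrac14\|v\|^2,\qquad\nabla^2h_t(v)\succeq\tfrac\sigma2I.\tag{4}$$

The upper bound in (4) is the conjugate form of the error bound. For $x=\nabla h_t(v)$ it gives

$$\langle v,x\rangle-h_t(v)=h_t^*(x)\ge\|x\|^2.\tag{5}$$

In particular $\|x\|\le\|v\|$. In the same way $\|\nabla q(v)\|\le\|v\|$, so

$$0\le r(v)\le\tfrac14\|v\|^2,\qquad\|\nabla r(v)\|\le\tfrac32\|v\|.\tag{6}$$

For $v\neq0$, define the following functions of $(t,v,y)$:

$$x=\nabla h_t(v),\quad H=\nabla^2h_t(v),\quad d=x-y,\quad z=y-\lambda v,\quad w=d+\lambda v,$$

$$E=\langle v,d\rangle-\|w\|^2,\qquad m=\langle w,z\rangle-\theta r(v).$$

Note that $x=w+z$. With $\beta=1-2\lambda$, introduce the linear maps

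$$P(z)=(z,-\lambda z),\qquad N(d,v)=(2d-\beta v,\ \beta d-2\lambda^2v).$$

On the region $\{v\neq0,\ E>0\}$, consider the smooth differential equation

$$(\dot v,\dot y)=P(z)+\alpha N(d,v),\qquad\alpha=\frac m{2E},\tag{7}$$

with initial value $(v_0,v_0/4)$, where $v_0\ne0$. At $t=0$ we have $z=(\frac14-\lambda)v_0$ and $w=(\frac14+\lambda)v_0$. Therefore, initially,

$$E=\left(\tfrac14-(\tfrac14+\lambda)^2\right)\|v_0\|^2>0,\qquad m\ge\tfrac14\left(\tfrac14-\lambda-\theta\right)\|v_0\|^2>0.$$

Along a solution,

$$\frac d{dt}\big(h_t(v)-\langle v,y\rangle\big)=-\theta r(v)+\langle d,\dot v\rangle-\langle v,\dot y\rangle=m-2\alpha E=0.$$

Consequently

$$\langle v,y\rangle=h_t(v).\tag{8}$$

*Step 2: the solution exists on $[0,t_1]$, and $0<\alpha<\frac14$.* By (4) and (8), $\langle v,z\rangle\ge c\|v\|^2$, so $\|z\|\ge c\|v\|$. By (5) and (8), $\langle v,d\rangle\ge\|w+z\|^2$. Hence

$$E\ge2\langle w,z\rangle+\|z\|^2\ge2m+\|z\|^2.\tag{9}$$

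We claim that $m$ stays positive. At a first zero of $m$ we would have $\alpha=0$ and $\langle w,z\rangle=\theta r(v)$. At that time

$$\dot v=z,\qquad\dot z=-2\lambda z,\qquad\dot w=Hz-\theta\nabla r(v)+2\lambda z.$$

Using (4), (6), $\|v\|\le\|z\|/c$ and $c\le\frac14$, we obtain

$$\begin{aligned}
\dot m&=\langle Hz,z\rangle-2\theta\langle\nabla r(v),z\rangle+2\lambda\|z\|^2-2\lambda\theta r(v)\\
&\ge\left(\frac\sigma2-\frac{3\theta}c-\frac\theta{8c^2}\right)\|z\|^2
\ge\left(\frac\sigma2-\frac{7\theta}{8c^2}\right)\|z\|^2=\frac\sigma{16}\|z\|^2>0.
\end{aligned}$$

This is impossible at a first zero, which proves the claim. Now (9) gives $0<\alpha<\frac14$.

Since $\langle w,z\rangle>0$, both $\|w\|$ and $\|z\|$ are at most $\|x\|\le\|v\|$. The first component of (7) is $\dot v=z+\alpha(2w-v)$, so $\|\dot v\|\le2\|v\|$ and

$$e^{-2t}\|v_0\|\le\|v(t)\|\le e^{2t}\|v_0\|.\tag{10}$$

We also have $\|y\|\le2\|v\|$ and $E\ge c^2\|v\|^2$. The solution therefore stays in a compact subset of the domain of (7), and exists on all of $[0,t_1]$.

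*Step 3: the cone condition.* Let $(\xi(t),\eta(t))$ be the derivative of $(v(t),y(t))$ with respect to $v_0$ in a direction $e\ne0$. Let $\alpha'$ be the corresponding derivative of $\alpha$. Differentiating (8) and (7) gives

$$\langle d,\xi\rangle=\langle v,\eta\rangle,\tag{11}$$

$$(\dot\xi,\dot\eta)=P(\eta-\lambda\xi)+\alpha N(H\xi-\eta,\xi)+\alpha'N(d,v).$$

The differential of $Q_\lambda$ at $(\xi,\eta)$ is the linear form

$$\ell(\xi',\eta')=\langle\xi',\beta\eta-2\lambda^2\xi\rangle+\langle\eta',\beta\xi-2\eta\rangle.$$

Since $\beta+2\lambda=1$ and $\beta^2-4\lambda^2=1-4\lambda$, we have, for arbitrary vectors $u,u'$,

$$\ell(P(u))=\langle u,\eta-\lambda\xi\rangle,\qquad\ell(N(u,u'))=(1-4\lambda)\big(\langle u,\xi\rangle-\langle u',\eta\rangle\big).$$

By (11), the term containing $\alpha'$ contributes nothing. Using (3), we find

$$\begin{aligned}
\frac d{dt}Q_\lambda(\xi,\eta)&=\|\eta-\lambda\xi\|^2+(1-4\lambda)\alpha\big(\langle H\xi,\xi\rangle-2\langle\xi,\eta\rangle\big)\\
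&=(1-4\lambda)\alpha\langle H\xi,\xi\rangle+(1-2\alpha)\|\eta-\lambda\xi\|^2-2\alpha Q_\lambda(\xi,\eta)\\
&\ge-2\alpha Q_\lambda(\xi,\eta).
\end{aligned}$$

The initial value $Q_\lambda(e,e/4)$ is positive. Hence

$$Q_\lambda(\xi(t),\eta(t))>0,\quad\forall t\in[0,t_1].\tag{12}$$

*Step 4: the flow produces a graph.* Since $Q_\lambda(0,\eta)\le0$, inequality (12) forces $\xi(t)\ne0$. Thus $\Phi_t\colon v_0\mapsto v(t)$ is a local diffeomorphism of $\mathbb R^n\setminus\{0\}$.

Fix $v\ne0$. By (10), the pairs $(t,v_0)$ with $\Phi_t(v_0)=v$ form a compact set. By the implicit function theorem, the number of solutions $v_0$ is finite and locally constant in $t$. It equals one at $t=0$, so every $\Phi_t$ is a diffeomorphism.

Define $B(v(t_1))=y(t_1)$ and $B0=0$. Then $\langle Bv,v\rangle=h(v)$ by (8). The map $B$ is smooth away from $0$, and continuous at $0$ because $\|Bv\|\le2\|v\|$. By (12), $Q_\lambda(\xi,DB(v)\xi)\ge0$ for all $v\ne0$ and all $\xi$. In particular $DB$ is bounded. With $\xi=v-v'$, we therefore have

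$$Bv-Bv'=\int_0^1DB(v'+\tau\xi)\xi\,d\tau,$$

even if the segment passes through $0$. Concavity of $Q_\lambda(\xi,\cdot)$ now gives $Q_\lambda(v-v',Bv-Bv')\ge0$.

When $\lambda=0$, the last assertion of the lemma is the inequality $\langle w,z\rangle>0$ of Step 2 for $v\neq0$, and is trivial for $v=0$. $\square$

The conclusions of Lemma 3.1 involve neither the duration of the flow nor the second derivatives of $q$. This allows us to pass to the limit.

**Theorem 3.2.** *Let $\mu>0$ and $\lambda\ge0$, and let $q\colon\mathbb R^n\to\mathbb R$ be convex with*

$$\lambda\|v\|^2\le q(v)\le\frac{\|v\|^2}{4\mu},\quad\forall v\in\mathbb R^n.$$

*Then there is a map $B\colon\mathbb R^n\to\mathbb R^n$ with $B0=0$ that satisfies (2) and*

$$\langle Bv-Bv',v-v'\rangle\ge\mu\|Bv-Bv'+\lambda(v-v')\|^2,\quad\forall v,v'.\tag{13}$$

*In particular, $B$ is $\mu$-cocoercive, and it is strongly monotone if $\lambda>0$. If $\lambda=0$, it can be chosen so that also*

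$$\|Bv\|\le\|x\|,\quad\forall v\in\mathbb R^n,\ \forall x\in\partial q(v).\tag{14}$$

**Proof.** Replacing $(q,\lambda,B)$ by $(\mu q,\mu\lambda,\mu B)$, we may assume $\mu=1$.

For $j\ge2$, let $\nu_j$ be a probability measure with a smooth density on the $n\times n$ matrices, supported in the operator-norm ball of radius $\frac1{2j}$ about $(1-\frac1{2j})I$. Put

$$q_j(v)=\int q(Av)\,d\nu_j(A),\qquad\lambda_j=\left(1-\tfrac1j\right)^2\lambda<\tfrac14.$$

The functions $q_j$ are convex, converge to $q$ locally uniformly, and satisfy $\lambda_j\|v\|^2\le q_j(v)\le\frac14\|v\|^2$.

They are also smooth away from $0$. Indeed, near $v_0\ne0$ we can write $v=Gv_0$ with the invertible matrix $G=I+(v-v_0)v_0^\top/\|v_0\|^2$. The substitution $A\mapsto AG^{-1}$ then moves the dependence on $v$ into the density.

Apply Lemma 3.1 to $q_j$ and $\lambda_j$ with $\sigma=1/j$, and call the resulting function and map $h_j$ and $B_j$. The maps $B_j$ are $1$-Lipschitz and vanish at $0$. Along a subsequence they converge locally uniformly to a map $B$, which satisfies (2) and (13).

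By (13), $B$ is monotone. Expanding the square, we see that the right-hand side of (13) is at least $\mu\|Bv-Bv'\|^2+\mu\lambda^2\|v-v'\|^2$. This gives cocoercivity and strong monotonicity.

Finally, let $\lambda=0$ and $x\in\partial q(v)$. Let $v_j$ minimize $u\mapsto h_j(u)-\langle x,u\rangle+\frac12\|u-v\|^2$. These convex functions converge locally uniformly to one whose unique minimizer is $v$. Hence $v_j\to v$ and $\nabla h_j(v_j)=x+v-v_j\to x$. The last assertion of Lemma 3.1 gives $\langle x-Bv,Bv\rangle\ge0$ in the limit, which implies (14). $\square$

We can now prove the converse of the error bound.

**Theorem 3.3.** *Let $g\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Suppose that $g(\bar x)=0$ and, for some $\mu>0$,*

$$g(x)\ge\mu\|x-\bar x\|^2,\quad\forall x\in\mathbb R^n.$$

*(i) There is a maximal monotone and $\mu$-strongly monotone operator $T$ with $0\in T(\bar x)$, $\operatorname{dom}T\subset\overline{\operatorname{dom}g}$ and $g_T=g$.*

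*(ii) Suppose in addition that $g(x)\le\Lambda\|x-\bar x\|^2$ on $\mathbb R^n$, with $\Lambda<\infty$. Then $g$ is the dual gap function of $VI(f,\mathbb R^n)$ for a map $f$ that is $a$-strongly monotone and $b$-Lipschitz, where*

$$a=\frac{4\mu}{\big(1+\sqrt{1-\mu/\Lambda}\big)^2}\ge\mu,\qquad b=\frac{4\mu}{\big(1-\sqrt{1-\mu/\Lambda}\big)^2}\le\frac{16\Lambda^2}\mu.$$

**Proof.** Take $\bar x=0$. Then $q=g^*$ satisfies $0\le q(v)\le\|v\|^2/(4\mu)$. Part (i) follows from Theorem 3.2 with $\lambda=0$ and Lemma 2.2(i), with $T=B^{-1}$.

In part (ii) we may take $\lambda=1/(4\Lambda)$ in Theorem 3.2. Then $B$ is continuous and strongly monotone, hence bijective. By Lemma 2.2(i), the map $f=B^{-1}$ has dual gap function $g$.

Write $\eta=y-y'$ and $\xi=f(y)-f(y')$. The numbers $a$ and $b$ satisfy

$$ab=\frac1{\lambda^2},\qquad a+b=\frac{1-2\mu\lambda}{\mu\lambda^2}.$$

Dividing (13) by $\mu\lambda^2$ gives $(a+b)\langle\xi,\eta\rangle\ge\|\xi\|^2+ab\|\eta\|^2$, that is,

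$$\Big\|\xi-\frac{a+b}2\,\eta\Big\|\le\frac{b-a}2\,\|\eta\|.$$

It follows that $\langle\xi,\eta\rangle\ge a\|\eta\|^2$ and $\|\xi\|\le b\|\eta\|$. $\square$

Together with Proposition 2.1, this gives the two characterizations announced in the introduction. For example, the square of any norm on $\mathbb R^n$ is the dual gap function of a Lipschitz strongly monotone map. Such dual gap functions therefore need not be differentiable or strictly convex. The function in Example 2.4 also comes from such a map, although it comes from no strongly convex program.

**Example 3.4.** *The constants are optimal.* By scaling, take $\mu=1$. Let $1<\Lambda\le\infty$ and $\lambda=1/(4\Lambda)$, where $\Lambda=\infty$ corresponds to part (i). On $\mathbb R$ put

$$q(v)=\max\{v-1,\lambda v^2\},\qquad g=q^*.$$

Since $\lambda v^2\le q(v)\le v^2/4$, the function $g$ satisfies the hypotheses of Theorem 3.3. The kinks of $q$ are

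$$v_-=\frac2{1+\sqrt{1-4\lambda}},\qquad v_+=\frac2{1-\sqrt{1-4\lambda}},$$

the second being present only if $\lambda>0$. Each is the derivative of $g$ on an open interval.

Let $T$ be maximal monotone and $\mu'$-strongly monotone with $g_T=g$, and let $B=T^{-1}$. By Lemma 2.2(ii), $B(v)\ge1-1/v$ for $v>0$, with equality at $v_\pm$. For $v>v_-$ this gives

$$\frac{v-v_-}{vv_-}\le B(v)-B(v_-)\le\frac{v-v_-}{\mu'}.$$

Hence $\mu'\le v_-^2$. This number is $a$ when $\Lambda$ is finite, and $1$ when $\Lambda=\infty$.

If $\Lambda$ is finite and $T$ is an $L$-Lipschitz map, then for $0<v<v_+$,

$$\frac{v_+-v}L\le B(v_+)-B(v)\le\frac{v_+-v}{vv_+}.$$

Hence $L\ge v_+^2=b$.

In the remaining case $\Lambda=1$ we have $g(x)=x^2$, and Lemma 2.2(ii) forces $T(y)=4y$. Thus the modulus $\mu$ in part (i), and the constants $a$ and $b$ for every pair $(\mu,\Lambda)$, cannot be improved. $\square$

**Remark 3.5.** For $g$ as in Theorem 3.3, let $\gamma(g)=\inf_{x\ne\bar x}g(x)/\|x-\bar x\|^2$. Let $\mu^*(g)$ be the supremum of the moduli of the maximal monotone operators $T$ with $g_T=g$. Theorem 3.3 and Proposition 2.1 give

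$$\gamma(g)\le\mu^*(g)\le4\gamma(g).$$

Both equalities occur in [1, Example 3.6]. For $f(x)=e^x$ on $[0,1]$ one has $g_D(x)=x$. This is the case $\Lambda=\infty$ above, so $\mu^*=\gamma=1$. For the identity on $[0,1]^2$ one has $g_D(x)=\|x\|^2/4$, so $\mu^*=4\gamma=1$. $\square$

We turn to the setting of [1, Theorem 3.4], where $C$ is compact and $f$ is Lipschitz. We cannot simply extend $g$ and apply Theorem 3.3(ii), since the supremum defining the dual gap function might then be attained outside $C$. Property (14) lets us avoid this.

**Theorem 3.6.** *Let $C$ be compact and convex, let $\bar x\in\operatorname{int}C$, and let $g\colon C\to\mathbb R$. The following are equivalent.*

*(a) There is a Lipschitz strongly monotone map $f$ on $C$ such that $\bar x$ solves $VI(f,C)$ and $g_D=g$ on $C$.*

*(b) The function $g$ is convex and Lipschitz, and for some $0<\mu\le\Lambda<\infty$,*

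$$\mu\|x-\bar x\|^2\le g(x)\le\Lambda\|x-\bar x\|^2,\quad\forall x\in C.$$

*If (b) holds, then for each $\mu'\in(0,\mu)$ the map in (a) can be chosen $\mu'$-strongly monotone.*

**Proof.** If (a) holds, then $g_D$ is Lipschitz because $f$ is bounded on $C$. The rest of (b) follows from Proposition 2.1.

Assume (b), with $\bar x=0$. Extend $g$ by $+\infty$ and put $q=g^*$. Let $\mathcal B$ be the set of maps that satisfy (2) and are cocoercive with some positive constant. By Lemma 2.2(i), they take their values in $C$.

By the Cauchy–Schwarz inequality, a convex combination $\sum t_iB_i$ of $\mu_i$-cocoercive maps is cocoercive with constant

$$\Big(\sum t_i/\mu_i\Big)^{-1}.\tag{15}$$

In particular, $\mathcal B$ is convex.

We claim that for each $v$ some $B\in\mathcal B$ satisfies $Bv\in\operatorname{int}C$. If $q(v)=0$, the map given by Theorem 3.2 has $Bv=0$, by Lemma 2.2(i). Otherwise choose $x\in\partial q(v)\subset C$. Then $\langle v,x\rangle=q(v)+g(x)$, so $x\ne0$ and

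$$0<q(v)<\langle v,x\rangle.$$

For $k\ge1$, let $A_k$ be the symmetric matrix that fixes $x$ and multiplies $x^\perp$ by $k$. Apply Theorem 3.2 to $q\circ A_k$, with modulus $\mu/k^2$ and $\lambda=0$, and call the resulting map $B_k'$. Then

$$B_k=A_k^{-1}\circ B_k'\circ A_k^{-1}\in\mathcal B.$$

The vector $x=A_kx$ is a subgradient of $q\circ A_k$ at $A_k^{-1}v$. Hence (14) gives $\|A_kB_kv\|\le\|x\|$, and the component of $B_kv$ orthogonal to $x$ has norm at most $\|x\|/k$. Since $\langle B_kv,v\rangle=q(v)$, it follows that

$$B_kv\longrightarrow\frac{q(v)}{\langle v,x\rangle}\,x\in\operatorname{int}C\qquad(k\to\infty).$$

This proves the claim.

Let $R$ be a Lipschitz constant of $g$ on $C$, and let $K=\{v:\|v\|\le R\}$. Finitely many of the open sets $\{v:Bv\in\operatorname{int}C\}$, $B\in\mathcal B$, cover $K$. The average of the corresponding maps belongs to $\mathcal B$ and sends $K$ into $\operatorname{int}C$.

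Combine this average, with a small positive weight, with the $\mu$-cocoercive member of $\mathcal B$ given by Theorem 3.2. By (15), we obtain a $\mu'$-cocoercive map $\widehat B\in\mathcal B$ with $\widehat B(K)\subset\operatorname{int}C$.

Next choose $0<\delta\le1/(2\Lambda)$ with $\delta K\subset C$. For $v\in K$,

$$q(v)\ge\langle v,\delta v\rangle-g(\delta v)\ge\tfrac\delta2\|v\|^2.$$

Apply Theorem 3.2 to $\max\{q(v),\frac\delta2\|v\|^2\}$ with $\lambda=\delta/2$. This gives a $\mu$-cocoercive and strongly monotone map $\widetilde B$. For small $\varepsilon>0$, the map $B=(1-\varepsilon)\widehat B+\varepsilon\widetilde B$ sends $K$ into $C$. It is $\mu'$-cocoercive and strongly monotone, and

$$\langle Bv,v\rangle\ge q(v)\ \text{ for all }v,\quad\text{with equality on }K.$$

Thus $f=B^{-1}$ is Lipschitz and $\mu'$-strongly monotone on $\mathbb R^n$, with $f(0)=0$.

For $x,y\in C$ and $v=f(y)$ we have

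$$\langle f(y),x-y\rangle\le\langle v,x\rangle-q(v)\le g(x).$$

On the other hand, $g$ has a convex $R$-Lipschitz extension to $\mathbb R^n$, so each $x\in C$ has a subgradient $v\in\partial g(x)\cap K$. For $y=Bv\in C$, both inequalities above are equalities. Hence $g_D=g$ on $C$. $\square$

## 4. A final remark

Theorem 3.3(i) places no restriction on the position of the solution, whereas Theorem 3.6 assumes that it is interior. At a boundary solution, Lipschitz continuity does impose more than growth conditions.

Take $C=[0,1]$ and $g(x)=x+x^2$. This is the dual gap function of the continuous strongly monotone map

$$f(y)=1+2y+2\sqrt{y+y^2}.$$

Indeed, $v=f(y)$ satisfies $vy=(v-1)^2/4$. Hence $f(y)(x-y)\le x+x^2$, with equality at $y=x^2/(1+2x)$.

However, no $L$-Lipschitz monotone map $f$ on $C$ has this dual gap function. The condition $g_D(0)=0$ forces $p=f(0)\ge0$. If $p=0$, then $g_D(x)\le Lx^2/4$. If $p>0$, then $(p+Ly)(x-y)\le px$ for $0\le y\le x\le p/L$, so $g_D(x)=px$ near $0$. Neither is compatible with $g$.

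Two questions about single-valued maps remain open. The first is to characterize the dual gap functions of Lipschitz strongly monotone maps when the solution lies on the boundary of $C$. The second concerns maps that are merely continuous. If a function as in Theorem 3.3 is finite on $\mathbb R^n$ and differentiable at $\bar x$, is it the dual gap function of a continuous strongly monotone map?

## References

[1] D. Aussel, J. Dutta, A. C. Xu: The dual gap function and error bounds for strongly monotone variational inequalities, J. Convex Analysis 25(4) (2018) 1121–1138.

[2] H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces (2nd edition), Springer, Cham (2017).

[3] J. M. Borwein, J. Dutta: Maximal monotone inclusions and Fitzpatrick functions, J. Optim. Theory Appl. 171(3) (2016) 757–784.

[4] G. Carlier: Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport, SIAM J. Optim. 33 (2023) 1463–1472.

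[5] R. Díaz Millán: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640 (2026).

[6] D. G. B. Edelen: On the existence of symmetry relations and dissipation potentials, Arch. Rational Mech. Anal. 51 (1973) 218–227.

[7] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[8] T. Harks: Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127 (2026).

[9] J. Mallet-Paret, G. R. Sell: Inertial manifolds for reaction diffusion equations in higher space dimensions, J. Amer. Math. Soc. 1 (1988) 805–866.

[10] P. Marcotte, D. Zhu: Weak sharp solutions of variational inequalities, SIAM J. Optim. 9(1) (1999) 179–189.

[11] J.-E. Martínez-Legaz, B. F. Svaiter: Minimal convex functions bounded below by the duality product, Proc. Amer. Math. Soc. 136 (2008) 873–878.

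[12] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[13] J. Zhang, C. Wan, N. Xiu: The dual gap function for variational inequalities, Appl. Math. Optim. 48(2) (2003) 129–148.

[14] S. I. Zukhovitskii, R. A. Polyak, M. E. Primak: Two methods of search for equilibrium points of n-person concave games, Soviet Math. Doklady 10 (1969) 279–282.
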